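\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Same-Sample Optimistic Q-Learning for Min-Max Stochastic Games: The Optimal Regret Without a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-free methods are attractive in reinforcement learning because they store values instead of transition laws. We determine their optimal regret in average-reward zero-sum stochastic games played against an arbitrary opponent. Let $M$ be the number of state--action triples, $H$ a bound on the span of the bias, and $T$ the horizon. We introduce Same-Sample Optimistic Q-learning (SS-OQ), which evaluates each new transition at the current value vector and at logarithmically many earlier ones. It uses $\widetilde O(M)$ bits and has regret $\widetilde O(H^{3/4}\sqrt{MT})$, up to a lower-order term. We then prove that the exponent $3/4$ is optimal: every learner with at most $M^{1.05}$ bits of memory has regret $\widetilde\Omega(H^{3/4}\sqrt{MT})$ on a family of turn-based games. This exceeds the minimax rate $\sqrt{HMT}$ of Markov decision processes. The cause is memory, since a learner with more of it has regret $\widetilde O(H^{1/4}\sqrt{MT})$ on the same family.
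\end{abstract}

\section{Introduction}
\IEEEPARstart{Z}{ero-sum} stochastic games \cite{shapley} are the basic model of sequential min-max problems. They arise in competitive reinforcement learning and in control under adversarial disturbances.

A game has $S$ states, each with finite action sets for a learner and an opponent. At time $t$, in state $s_t$, the two players simultaneously choose $a_t$ and $b_t$. Write $z_t=(s_t,a_t,b_t)$, and let $M\ge S$ be the number of such triples. The learner earns $r_t=r(z_t)\in[0,1]$ and observes $b_t$ and $s_{t+1}\sim p_{z_t}$. It knows $r$ but not the laws $p_z$. The opponent knows the game and may use any history-dependent strategy. We work under the following condition, where $\val$ denotes the mixed max-min value of a matrix indexed by $(a,b)$.

\begin{Assumption}[\textbf{Bias span}]\label{as:span}
There are $g^\star\in[0,1]$ and $h^\star\in[0,H]^S$, with $H\ge1$ a known integer, such that for all $s$
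\begin{equation}\label{eq:opt}
g^\star+h^\star(s)=\val\big[r(s,a,b)+p_{(s,a,b)}h^\star\big].
\end{equation}
\end{Assumption}

The number $g^\star$ is the value of the game, and the regret is
\begin{equation}
\Reg(T)\triangleq Tg^\star-\E\sum_{t=1}^T r_t .
\end{equation}
Assumption~\ref{as:span} covers the communicating games of \cite{whl,jjn}. An estimate of the transition laws occupies up to $SM$ numbers. Following \cite{tvrvi}, we call a learner \emph{model-free} if its memory is $\widetilde O(M)$. Two questions arise. \textbf{Q1:} \emph{Can a model-free learner have $\sqrt T$ regret against an arbitrary opponent, and what is its optimal rate?} \textbf{Q2:} \emph{Does giving up the model cost anything in the leading term of the regret?}

\subsection{Related works}
Online learning in average-reward games was studied in \cite{whl}. That work obtains $\sqrt T$ regret when all pairs of policies mix, and $T^{2/3}$ regret in communicating games. Posterior sampling gives $\sqrt T$ Bayesian regret in communicating games \cite{jjn}. Both methods store a model. Model-free methods are known for episodic games under self-play \cite{bjy}, and episodic games with hidden opponent actions are treated in \cite{llrz}. We know of no model-free $\sqrt T$ bound for average-reward games.

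For average-reward Markov decision processes (MDPs), the minimax regret is $\widetilde\Theta(\sqrt{HMT})$ \cite{joa,bz,zzc}. Model-free bounds of order $T^{2/3}$ and $\sqrt T$ appear in \cite{wei20} and \cite{zx}. Whether model-free methods can match model-based ones was asked in \cite{jin18,tvrvi}. In tabular MDPs the answers have been positive, for episodic regret \cite{zzj} and recently for sample complexity with a simulator \cite{zc26,th26}. The separations in \cite{sun,tu} concern function approximation and restricted classes of algorithms. Our lower bound is tabular and restricts only memory.

Our starting point is the same-sample optimistic gradient of Cai, Alghunaim and Sayed \cite{cas}. They evaluate one \emph{fresh} sample at both the current and the previous iterate. The correction term is then conditionally unbiased, which removes the need for large batches. We apply this device to value vectors. Related differences occur in speedy Q-learning \cite{sql}, in recursive variance reduction \cite{sarah,tvrvi}, and in reference--advantage decompositions \cite{zzj,zx}. We arrange the differences along a binary tree, as in private counting \cite{dnpr}, and use a total variance argument in the manner of \cite{amk}. The lower bound borrows the isolation property of memoryless perturbations \cite{kv} and the information argument for the index problem \cite{knr}.

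\begin{table*}[t]
\centering
\begin{tabular}{cccc}
\toprule
\textbf{Works}&\textbf{Setting}&\textbf{Regret (leading term)}&\textbf{Memory}\\
\midrule
UCSG \cite{whl}&Games, all policy pairs mix&$D\sqrt{SMT}$&$SM$\\
UCSG \cite{whl}&Communicating games&$(DSM)^{1/3}T^{2/3}$&$SM$\\
Posterior sampling \cite{jjn}&Communicating games, Bayesian&$H\sqrt{SMT}$&$SM$\\
FOCUS \cite{zzc}&MDPs&$\sqrt{HMT}$&$SM$\\
UCB-AVG \cite{zx}&MDPs&$HS^3M^2\sqrt T$&$M$\\
\textbf{SS-OQ (this work)}&Games, bounded span&$H^{3/4}\sqrt{MT}$&$M$\\
\textbf{Lower bound (this work)}&Turn-based games, bounded span&$H^{3/4}\sqrt{MT}$&at most $M^{1.05}$\\
\bottomrule
\end{tabular}
\caption{Average-reward regret and memory, up to logarithmic factors. $D$ is the diameter used in \cite{whl}, which bounds the span.}
\label{tab}
\end{table*}

\subsection{Main Contributions}
We answer both questions; Table~\ref{tab} places the results among earlier ones.
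\begin{itemize}
\item We give a model-free method with regret $\widetilde O(H^{3/4}\sqrt{MT}+HSM)$ against every opponent. Its leading term is smaller than those of the model-based methods in \cite{whl,jjn}.
\item We prove a matching lower bound for all learners with at most $M^{1.05}$ bits, with no restriction on computation.
\item We show that more memory reduces the regret on the hard games by a factor $\widetilde\Omega(\sqrt H)$.
\end{itemize}

\noindent\emph{Notations.} For a vector $V$ on the states, $p_zV$, $\Var_z(V)$ and $\|V\|_z$ are its mean, variance and $L^2$ norm under $p_z$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. A tilde also hides powers of $\Lambda\triangleq8\log(2HMT)$. Logarithms are natural.

\section{Algorithm Description}
\subsection{Fixed target}
Suppose first that the learner aims at an average reward $g$. It keeps a vector $V$ that starts at $H$ and only decreases. Each decrement lowers one coordinate by $\eta\triangleq1/\lceil\sqrt T\rceil$. Let $V_j$ be the vector after $j$ decrements.

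The difficulty is that every decrement changes the quantities $p_zV$, and the old transitions are no longer stored. We therefore keep the old estimates and use new transitions only to correct them. For $j\ge1$, let $w(j)$ be the largest power of two dividing $j$, and put $j^-\triangleq j-w(j)$. The \emph{chain} of $j$ is
\[
\mc C(j)\triangleq\{j,\ j^-,\ (j^-)^-,\ \dots,\ 0\}.
\]
It contains at most one index for each value of $w$, and $\mc C(j+1)\subseteq\mc C(j)\cup\{j+1\}$. Only the vectors indexed by the current chain are stored. For each nonzero $i$ in the chain, a new successor $s'$ of $z$ is evaluated at both $V_i$ and $V_{i^-}$, which gives
\begin{equation}\label{eq:ss}
U_i(s')\triangleq V_{i^-}(s')-V_i(s')\in[0,\eta w(i)].
\end{equation}
Both vectors were fixed before $s'$ was drawn, so \eqref{eq:ss} is unbiased for $p_zU_i$.

For $f\in\{V_i,U_i\}$, let $\widehat p_zf$ and $\widehat v_z(f)$ be the empirical mean and variance of $f$ over the $n$ successors of $z$ seen since $V_i$ was created. With $\rho(V_i)=H$ and $\rho(U_i)=\eta w(i)$, define
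\begin{equation}
\beta_z(f)\triangleq\sqrt{2\widehat v_z(f)\Lambda/n}+3\rho(f)\Lambda/n .
\end{equation}
If $n=0$, set $\widehat p_zf=0$ and $\beta_z(f)=\rho(f)$. Starting from $\mu_0(z)=H$, we compute along the chain
\begin{align}
\mu_i(z)=\min\big\{&\widehat p_zV_i+\beta_z(V_i),\notag\\
&\mu_{i^-}(z)-\widehat p_zU_i+\beta_z(U_i)\big\}.\label{eq:mu}
\end{align}
Thus each triple uses the better of a direct estimate and a corrected older one. Finally,
\begin{equation}\label{eq:Q}
Q(z)\triangleq r(z)-g+\operatorname{clip}_{[0,H]}\mu_j(z).
\end{equation}
One execution of Algorithm~\ref{alg:run} is called a \emph{run}.

\begin{algorithm}[t]
\caption{Run with target $g$}\label{alg:run}
\begin{algorithmic}[1]
\STATE $j=0$, $V_0\equiv H$
\FOR{each time $t$}
\STATE \underline{Value update}
\WHILE{$\val Q(s_t,\cdot,\cdot)<V_j(s_t)-\eta$}
\STATE \textbf{if} $V_j(s_t)<\eta$ \textbf{then} abort
\STATE Lower $V_j(s_t)$ by $\eta$ to form $V_{j+1}$; set $j\leftarrow j+1$
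\STATE Erase the data of indices outside $\mc C(j)$
\ENDWHILE
\STATE \underline{Play}
\STATE Draw $a_t$ from a max-min strategy of $Q(s_t,\cdot,\cdot)$
\STATE \underline{Same-sample update}
\STATE For each nonzero $i\in\mc C(j)$, add $V_i(s_{t+1})$ and $U_i(s_{t+1})$ to the statistics of $(i,z_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Unknown value}
An abort shows that $g>g^\star$. The absence of an abort shows nothing, because the opponent may be playing badly. Algorithm~\ref{alg:main} therefore maintains only an upper bound $u_e$ on $g^\star$. After each abort, it doubles the distance from $u_e$ to the target.

\begin{algorithm}[t]
\caption{\textbf{S}ame-\textbf{S}ample \textbf{O}ptimistic \textbf{Q}-learning (\textbf{SS-OQ})}\label{alg:main}
\begin{algorithmic}[1]
\STATE $u_0=1$
\FOR{epochs $e=0,1,\dots$ of $2^e$ steps, until time $T$}
\STATE Set $u_{e+1}=u_e$ and $g=u_e-1/T$, and start a run
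\STATE On each abort, set $u_{e+1}\leftarrow g$, then $g\leftarrow2g-u_e$, and start a new run from the current state
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}
\subsection{Assumptions}
The upper bound needs only Assumption~\ref{as:span}. The lower bound applies to the following learners.

\begin{Assumption}[\textbf{Memory}]\label{as:mem}
A $B$-bit learner has a state $W_t\in\{0,1\}^B$. Its action is a function of $(t,W_t,s_t)$, and $W_{t+1}$ is a function of $(t,W_t,z_t,s_{t+1})$. These functions are arbitrary. They may depend on $T$, on the family from which the game is taken, and on a private random string of any length.
\end{Assumption}

\subsection{Main Results}
Theorem~\ref{th:up} bounds the regret of \textbf{SS-OQ}, and Theorem~\ref{th:low} shows that the bound is tight. Theorem~\ref{th:sep} identifies memory as the cause.

\begin{Theorem}\label{th:up}
Under Assumption~\ref{as:span}, \textbf{SS-OQ} is an $O(M\Lambda^2)$-bit learner, and against every opponent
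\begin{equation}
\Reg(T)\lesssim\Lambda^5\big(H^{3/4}\sqrt{MT}+HSM\big).
\end{equation}
The proof is in Appendix~\ref{ap:up}.
\end{Theorem}

\begin{Theorem}\label{th:low}
Let $M$ exceed an absolute constant, and let
\[
(\log M)^3\le H\le M^{1/50},\qquad M^4\le T\le2^M .
\]
There is a finite family $\mc G$ of turn-based games with common states, actions and rewards, each with at most $M$ triples and satisfying Assumption~\ref{as:span}, with the following property. For every learner satisfying Assumption~\ref{as:mem} with $B\le M^{1.05}$, some game in $\mc G$ and some opponent give
\begin{equation}
\Reg(T)\gtrsim H^{3/4}\sqrt{MT}/\log M .
\end{equation}
The proof is in Appendix~\ref{ap:low}.
\end{Theorem}

In this range the term $HSM$ is of lower order. If also $\log T\le M^{1/50}$, then \textbf{SS-OQ} fits within the memory budget. The optimal regret is then $\widetilde\Theta(H^{3/4}\sqrt{MT})$ for every budget from $O(M\Lambda^2)$ to $M^{1.05}$ bits.

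\begin{Theorem}\label{th:sep}
For the family $\mc G$ of Theorem~\ref{th:low}, there is an $O(M^{1.21}\log T)$-bit learner whose regret, in every game of $\mc G$ and against every opponent, satisfies
\begin{equation}
\Reg(T)\lesssim H^{1/4}\sqrt{MT}\,(\log M)^2 .
\end{equation}
The proof is in Appendix~\ref{ap:sep}.
\end{Theorem}

\subsection{Comparison between the upper and lower bounds}
The following remarks explain the proofs and are not used in them.
\begin{itemize}
\item If the estimates were restarted after each decrement, there could be $SH/\eta$ restarts. Balancing their cost against the rounding loss $\eta T$ gives only $T^{2/3}$. The same-sample differences avoid this. They are nonnegative, so their second moments at one scale sum to at most the second moment of the total change, however many there are.
\item Along the trajectory, $V$ has variance about $H$ per step. An estimate of $p_zV$ can be corrected cheaply until $p_zV$ has fallen by about $\sqrt H$. Since $p_zV$ falls by at most $H$, each triple is learned afresh about $\sqrt H$ times. This multiplies $\sqrt{HMT}$ by $H^{1/4}$.
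\item The hard games force this relearning. The better action at a state depends on which of many statistics of its transition law is relevant. The opponent discloses a hidden path of length about $\sqrt H$ one vertex at a time, and each disclosure changes the relevant statistic. A learner with enough memory has already recorded all of them.
\end{itemize}

\section{Conclusion}
We determined the model-free regret of average-reward zero-sum stochastic games, up to logarithmic factors, for large games and long horizons. The rate $H^{3/4}\sqrt{MT}$ is attained by same-sample corrections and cannot be improved without polynomially more memory. We have not optimized the logarithms, the term $HSM$, or the memory exponent $1.05$, and the method needs a bound on the span. Theorem~\ref{th:sep} concerns the family $\mc G$ only; we make no claim about the minimax rate over all games with unrestricted memory.

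\appendices
\section{Basic Lemmas}
\begin{Lemma}[\textbf{Empirical Bernstein}]\label{lem:eb}
Let $X_1,\dots,X_n\in[0,\rho]$ be i.i.d.\ with mean $\mu$ and variance $v$. Let $\widehat\mu$ be their average, $\widehat v=\frac1n\sum_i(X_i-\widehat\mu)^2$, and $\beta=\sqrt{2\widehat v\Lambda/n}+3\rho\Lambda/n$. With probability at least $1-4e^{-\Lambda}$,
\[
|\widehat\mu-\mu|\le\beta\le2\sqrt{v\Lambda/n}+5\rho\Lambda/n .
\]
\end{Lemma}
The first inequality fails with probability at most $3e^{-\Lambda}$ by \cite[Thm.~1]{ams}. For the second, apply $\E e^{Y}\le e^{2\E Y}$ to $Y=(X_i-\mu)^2/\rho^2\in[0,1]$. Markov's inequality gives $\widehat v\le2v+\rho^2\Lambda/n$, except with probability $e^{-\Lambda}$.

\begin{Lemma}[\textbf{Pinsker's inequality for products}]\label{lem:pin}
If $P$ and $\nu$ are laws on $\{\pm1\}^d$ and $\nu$ is a product law, then $\sum_i(\E_P\xi_i-\E_\nu\xi_i)^2\le2\KL(P\|\nu)$.
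\end{Lemma}
Indeed, $\KL(P\|\nu)$ is at least the sum of the divergences of the marginals, and Pinsker's inequality applies to each.

\section{The Hard Games}\label{ap:game}
Throughout the lower bound, $M$ is large and rewards lie in $[-1,1]$. The map $r\mapsto(1+r)/2$ returns them to $[0,1]$ and halves spans and regrets. Set
\begin{gather*}
k=\lfloor\sqrt{H/33}\rfloor,\qquad\Delta=\lceil200\log M\rceil,\\
R=\lfloor k/(\Delta+6)\rfloor-1,\qquad N=\lfloor M^{1/10}\rfloor,\\
K=8\lfloor M^{1/4}/8\rfloor,\quad n=\lfloor M/(8kK)\rfloor,\quad M_0=kKn,\\
\delta=1/2000,\quad T_1=\lceil T/R\rceil,\quad n_1=\lceil T_1/(\delta M_0)\rceil,\\
n_2=\lceil n_1M^{-0.06}\rceil,\quad\eps=\delta/\sqrt{n_1\log M},\quad\bar g=k\eps/12 .
\end{gather*}
Then $R\le k\le M^{0.01}$, $R\asymp k/\log M$, $M_0\asymp M$, $\eps\le1/M$, and
\begin{equation}\label{eq:scale}
k\eps T\asymp H^{3/4}\sqrt{MT}/\log M .
\end{equation}

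\subsection{Options and clusters}
Consider a graph with a root in layer $0$, $N$ vertices in each of the layers $1,\dots,R$, and a sink in layer $R+1$. Consecutive layers are completely joined. An edge $o=(v,w)$ is called an \emph{option}, with \emph{tail} $v$. The number of options is $J\le RN^2\le M^{0.21}$.

There are $K$ \emph{clusters}. Each vertex $w$ has a set $X(w)$ of clusters, which is empty for the root and contains all clusters for the sink. The option $(v,w)$ is \emph{available} at $c$ if $c\in X(w)$. We fix these sets, and integer offsets $y_{o,c}\in[0,\Delta]$, so that the following hold (Lemma~\ref{lem:sets}).
\begin{itemize}
\item[(G1)] $|X(w)|\le K/(8R)$ for every $w$ in layers $1,\dots,R$.
\item[(G2)] The sets of any $32R$ such vertices cover more than $K/2$ clusters.
\item[(G3)] For every integer vector $\psi\in[-k,2k+3]^J$, all but $K/8$ of the clusters $c$ have an available option whose score $\psi_o+y_{o,c}$ exceeds that of every other available option by at least $7$.
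\end{itemize}
For $o=(v,w)$ available at $c$, the \emph{price} $d(c,o,c')$ is the smallest applicable number among
\begin{equation}\label{eq:price}
\begin{cases}
k&\text{for every }c',\\
1+y_{o,c}-y_{o,c'}&\text{if }c'\in X(w),\\
-5&\text{if }c'\in X(v).
\end{cases}
\end{equation}

\subsection{States and transitions}
A \emph{cell} is a pair $x=(c,l)$, where $c$ is a cluster and the integer \emph{level} $l$ satisfies $|l|<k$. The level records reward that has been earned but not yet paid. Each cell has $n$ \emph{hubs} and one \emph{dummy hub}. Let $\mc U$ be a Boolean cube with $J<|\mc U|\le2J$, and let $\chi_o:\mc U\to\{\pm1\}$ be distinct nontrivial characters. We write $\E_u$ for the uniform average on $\mc U$.

A game in $\mc G$ is specified by a root-to-sink path $\theta=(\theta_0,\dots,\theta_{R+1})$ and by signs $\xi_{i,o}\in\{\pm1\}$, one for each hub $i$ and option $o$. Play starts at a fixed cell. A \emph{round} from $x=(c,l)$ has four steps.
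\begin{enumerate}
\item The opponent chooses a hub $i$ of $x$, or the dummy hub.
\item The learner chooses $a\in\{\pm1\}$, and the state becomes $(x,u)$. At the dummy hub, $u$ is uniform and the reward is $k\eps$. At hub $i$,
\begin{equation}\label{eq:kernel}
p_{i,a}(u)=\frac{\exp\big(a\eps\sum_o\xi_{i,o}\chi_o(u)\big)}{|\mc U|\,Z_{i,a}} ,
\end{equation}
where $Z_{i,a}$ normalizes the law.
\item The learner chooses an option $o$ available at $c$. The state becomes $(c,l',o)$, with $l'=l+\chi_o(u)$.
\item The opponent makes one of the following moves.
\begin{itemize}
\item \emph{Stay}: go to $(c,\langle l'\rangle)$ at price $d=0$. Here $\langle l'\rangle=l'$ if $|l'|<k$, and $\langle\pm k\rangle=0$.
\item \emph{Jump}: go to any cell $(c',l'')$ at price $d=d(c,o,c')$.
\item \emph{Challenge}: go to any cell $(c,l'')$. The price is $d=1$ if $o$ lies on $\theta$. Otherwise the challenge \emph{succeeds} and $d=-5$.
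\item \emph{Stop}: go to an absorbing state with reward $\bar g$.
\end{itemize}
\end{enumerate}
In the first three cases, let $l''$ be the level of the next cell and put $j=l'-l''+d$. That cell is reached through a deterministic chain of $k|j|\le3k^2$ steps, each with reward $\operatorname{sign}(j)$. All other rewards are zero. A round thus lasts at most $4k^2$ steps and has total reward
\begin{equation}\label{eq:round}
k(\Gamma+l-l''),\qquad\Gamma\triangleq\eps\one\{\text{dummy}\}+\chi_o(u)+d .
\end{equation}

Steps 1 and 2 use at most $6kK(n+1)$ triples. Steps 3 and 4 use $O(kKJ^2+k^2K^2J)=o(M)$ triples. A chain state needs only its destination and its signed remaining length, so the chains use $O(k^3K)=o(M)$ triples. The total is at most $M$.

Put $\zeta=\eps J$. The exponent in \eqref{eq:kernel} is at most $\zeta$ in absolute value. Under the uniform law it has mean zero and second moment $\eps^2J$. Taylor's formula gives $Z_{i,a}\ge1$ and
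\begin{gather}
|Z_{i,a}-1-\eps^2J/2|\le\zeta^3/2,\quad p_{i,a}(u)\le(1+2\zeta)/|\mc U|,\label{eq:Z}\\
|p_{i,a}\chi_o-a\eps\xi_{i,o}|\le2\zeta^2\le\delta\eps/2 .\label{eq:mean}
\end{gather}

\subsection{The opponent}
We first define an \emph{ideal process}, in which every challenge succeeds. It has $R$ \emph{phases} of $T_1$ rounds each. The learner is extended arbitrarily beyond time $T$.

In phase $r$ the opponent uses only $\theta_1,\dots,\theta_r$. Options with tail $\theta_r$ are \emph{frontier} options. Whenever the opponent chooses a hub other than the dummy, it privately \emph{names} an option. Let $N(x)$ count the naming rounds at $x$ in the current phase, and let $N(x,o)$ count those that name $o$. Counters are updated between rounds. We use three terms.
\begin{itemize}
\item A vertex in layers $r+1,\dots,R$ is \emph{banned} for the rest of the phase once options with that tail have been named at least $\Theta\triangleq\delta M_0n_2/(32R)$ times in the phase.
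\item An option is \emph{alive} if it is one of the first $r$ edges of $\theta$, a frontier option, or an option whose tail lies in a layer above $r$ and is not banned. All other options are \emph{dead}.
\item A pair $(x,o)$, with $o$ available, is \emph{open} if $N(x)<nn_1/2$ and, unless $o$ is a frontier option, $N(x,o)<nn_2/2$.
\end{itemize}

For a function $h$ on cells, let $m_c=\min_lh(c,l)$. Let $f_{c,o}$ be the minimum of $d(c,o,c')+m_{c'}$ over $c'$; if $o$ is dead, include $m_c-5$ in this minimum. For $x=(c,l)$, put
\begin{equation}
q_{x,o}(u)=\chi_o(u)+\min\{h(c,\langle l+\chi_o(u)\rangle),\,f_{c,o}\}.
\end{equation}
With maxima taken over available options, define
\begin{align}
(\mc Bh)(x)=\min\Big\{&\eps+\E_u\max_{o'}q_{x,o'}(u),\label{eq:B}\\
\min_{o:(x,o)\text{ open}}&\E_u\max_{o'}\big[q_{x,o'}(u)+\one\{o'\ne o\}\big]\Big\}.\notag
\end{align}
For each operator $\mc B$ that can arise, fix a solution of $\mc Bh=h+\lambda$ from Lemma~\ref{lem:pot}. The opponent plays as follows, breaking ties by a fixed rule.

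If the first term attains the minimum in \eqref{eq:B}, it chooses the dummy hub. Otherwise it names a minimizing option $o$. It then chooses a hub of $x$ used fewer than $n_1$ times in the phase and, unless $o$ is a frontier option, used fewer than $n_2$ times with the name $o$. Such a hub exists, since each condition excludes fewer than $n/2$ hubs. When the learner chooses $o'$, the opponent makes the stay, jump or challenge that attains $q_{x,o'}(u)$. Only dead options are challenged.

The \emph{real opponent} does the same until a vertex of $\theta$ is banned, and then stops in the next round. Before that time no edge of $\theta$ is dead, so the real and ideal processes coincide.

\section{Key Lemmas}
\subsection{Upper bound}
Let $g_t$, $V^t$ and $Q^t$ be the target, the vector and the function \eqref{eq:Q} in force when $a_t$ is drawn. Define
\begin{gather*}
e_t\triangleq|Q^t(z_t)-r_t+g_t-p_{z_t}V^t|\in[0,H],\\
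\mc V\triangleq\sum_{t\le T}\Var_{z_t}(V^t).
\end{gather*}
Let $\mc E$ be the event that the conclusion of Lemma~\ref{lem:eb} holds for every statistic that the algorithm forms.

\begin{Lemma}\label{lem:target}
There are always $O(\Lambda^2)$ runs, and $g_t\ge-1$. Moreover $\Pp(\mc E^c)\le1/(HT)$. On $\mc E$, we have $\mu_i(z)\ge p_zV_i$ at all times, and $\sum_t(g^\star-g_t)\le2$. The proof is in Appendix~\ref{ap:target}.
\end{Lemma}

\begin{Lemma}\label{lem:track}
On $\mc E$,
\[
\sum_te_t\lesssim\Lambda^3\sqrt{MH}\,(HT^2+T\mc V)^{1/4}+\Lambda^5(H^{3/2}+HS)M .
\]
The proof is in Appendix~\ref{ap:track}.
\end{Lemma}
This is where the same-sample corrections are used. The number of decrements enters only through the last term.

\begin{Lemma}\label{lem:var}
With $E\triangleq\E\sum_te_t$, we have
\begin{gather*}
\E\sum_t(g_t-r_t)\le\sqrt T+E+O(\Lambda^2SH),\\
\E\mc V\lesssim H(T+E+\Lambda^2SH).
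\end{gather*}
The proof is in Appendix~\ref{ap:var}.
\end{Lemma}

\subsection{Lower bound}
\begin{Lemma}\label{lem:sets}
Sets and offsets satisfying (G1)--(G3) exist. The proof is in Appendix~\ref{ap:sets}.
\end{Lemma}

To \emph{follow} a path $\theta$ means to choose, in cluster $c$, the first edge of $\theta$ that is available at $c$.

\begin{Lemma}\label{lem:value}
For each path $\theta$ there is a function $\Psi_\theta$ on the cells and the absorbing state, with $|\Psi_\theta|\le3k^2$, such that the following holds in the games with path $\theta$. Suppose that the learner follows $\theta$ in a round from $x$ to $x'$, using the option $o$. Given the hub and the action $a$, the expectation of
\begin{equation}\label{eq:inc}
\sum_{t\in\text{round}}(r_t-\bar g)+\Psi_\theta(x')-\Psi_\theta(x)
\end{equation}
is at least $-3k\eps$. It is nonnegative at the dummy hub, and at hub $i$ if $a=\xi_{i,o}$. Moreover, \eqref{eq:opt} has a solution with value $\bar g$ and span at most $66k^2$. The proof is in Appendix~\ref{ap:value}.
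\end{Lemma}

\begin{Lemma}\label{lem:pot}
In every round of the ideal process, $\mc Bh=h+\lambda$ has a solution with $0\le h\le2k+3$ and $\lambda\le16\delta\eps$. The proof is in Appendix~\ref{ap:pot}.
\end{Lemma}

\begin{Lemma}\label{lem:drift}
Consider a round of the ideal process from $x$ to $x'$. Condition on $\theta$, $\xi$, the past, and the action $a$. At the dummy hub, $\E[\Gamma+h(x')]\le h(x)+\lambda$. At hub $i$ with named option $o$,
\[
\E[\Gamma+h(x')]\le h(x)+\lambda+\delta\eps+\eps\kappa a\xi_{i,o},
\]
where $\kappa\in[\frac12,\frac32]$ is determined by $\mc B$, $x$ and $o$. The proof is in Appendix~\ref{ap:drift}.
\end{Lemma}
By these two lemmas, the learner can approach the value only by predicting the signs of the named options. The last lemma shows that it cannot do so.

Draw $\theta$ and $\xi$ uniformly and independently. Let $\tau$ be the number of rounds that begin by time $T$ and before any vertex of $\theta$ has been banned. Let $G_r$ be the sum of $\kappa a\xi_{i,o}$ over the naming rounds of phase $r$ that are among the first $\tau$ rounds.

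\begin{Lemma}\label{lem:info}
For every deterministic learner with $B\le M^{1.05}$ and every $r$, we have $\E G_r\le7\delta T_1$. The proof is in Appendix~\ref{ap:info}.
\end{Lemma}

\section{Proof of Theorem \ref{th:up}}\label{ap:up}
A run makes at most $SH/\eta$ decrements, so a chain has $O(\Lambda)$ indices. For each index we store one vector and, for each triple, a count and four sums. These are multiples of $\eta^2$ of polynomial size, and the targets are multiples of $1/T$. The memory is therefore $O(M\Lambda^2)$ bits.

Let $F=\Lambda^5(H^{3/4}\sqrt{MT}+HSM)$. Since $\Reg(T)\le T$, we may assume $F\le T$. Then $H^{3/2}M\le H^{3/4}\sqrt{MT}$ and $\Lambda^2SH\le T$. Take expectations in Lemma~\ref{lem:track}, noting that $\mc E^c$ contributes at most $1$ to $E$. Jensen's inequality and Lemma~\ref{lem:var} give
\[
E\lesssim F\,(1+E/T)^{1/4}.
\]
As $F\le T$, this first gives $E/T=O(1)$, and then $E\lesssim F$. By Lemma~\ref{lem:target}, $\E\sum_t(g^\star-g_t)\le2+2T\,\Pp(\mc E^c)\le4$. Adding the first bound of Lemma~\ref{lem:var} yields $\Reg(T)\lesssim F$.

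\section{Proof of Theorem \ref{th:low}}\label{ap:low}
By Lemma~\ref{lem:value}, the rescaled games have span at most $33k^2\le H$. We bound the average regret over uniform $(\theta,\xi)$ against the real opponent. That opponent does not depend on the learner's algorithm, so we may fix the learner's random string.

Let $\mc F$ be the event that the ideal process ever bans a vertex of $\theta$. The total number of bans is at most
\[
RT_1/\Theta\le32R^2n_1/n_2\le32M^{0.08}\le N/2 .
\]
Vertices of layer $j$ are banned only in phases $r<j$, and those phases are independent of $\theta_j$. Hence $\Pp(\mc F)\le1/2$.

The level terms in \eqref{eq:round} telescope, and an unfinished round contributes $O(k^2)$. In the real process we therefore have
\begin{equation}\label{eq:real}
\sum_{t\le T}r_t\le k\sum_{j\le\tau}\Gamma_j+\bar gT\,\one_{\mc F}+O(k^2).
\end{equation}
Within a phase, $\mc B$ changes only when a pair ceases to be open or a vertex is banned. Thus $h$ changes at most $RM$ times in all, each time by at most $2k+3$. Given $\theta$, the event $\{j\le\tau\}$ is determined before round $j$. Summing Lemma~\ref{lem:drift}, and using Lemmas~\ref{lem:pot} and~\ref{lem:info} with $\tau\le RT_1\le2T$, we obtain
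\begin{align*}
\E\sum_{j\le\tau}\Gamma_j&\le17\delta\eps RT_1+\eps\sum_r\E G_r+O(kRM)\\
&\le48\delta\eps T+O(k^2M).
\end{align*}
Together with \eqref{eq:real}, this shows that the average regret is at least
\[
\tfrac12\bar gT-48\delta k\eps T-O(k^3M)\ge k\eps T/100 .
\]
The last step uses \eqref{eq:scale} and $T\ge M^4$. Some $(\theta,\xi)$ attains the average, and \eqref{eq:scale} gives the claim.

\section{Proof of Theorem \ref{th:sep}}\label{ap:sep}
The learner follows a path none of whose edges has been successfully challenged. It changes the path only after a successful challenge, which it recognizes from the next state. Such a path always exists, and there are at most $J$ changes. For every hub $i$ and option $o$, the learner stores the sum of $a\chi_o(u)$ over the past visits to $i$. At a hub, it plays the sign of the sum for the option that it is about to choose. This takes $O(MJ\log T)$ bits.

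By \eqref{eq:mean}, each term $\xi_{i,o}a\chi_o(u)$ has conditional mean at least $\eps/2$. By Azuma's inequality, some sign at hub $i$ is wrong after $j$ visits with probability at most $Je^{-j\eps^2/8}$. The expected number of wrong actions over all hubs is thus $O(M\eps^{-2}\log M)$.

Apply Lemma~\ref{lem:value} to the path currently followed. A round differs from a round of the game with that path only if a challenge succeeds. Each success, with the resulting change of $\Psi$, costs $O(k^2)$. Hence
\[
\Reg(T)\lesssim k^2J+kM\eps^{-1}\log M .
\]
Since $\eps^{-1}\asymp\sqrt{T/(kM)}\,\log M$, the claim follows.

\section{Proof of Lemma \ref{lem:target}}\label{ap:target}
An abort requires $\val Q<0$. Since $Q\ge-g$, it requires $g>0$. The targets in epoch $e$ are $u_e-2^i/T$ for $i=0,1,\dots$, with $0<u_e\le1$. Hence all targets exceed $-1$, and there are at most $(\log_2T+2)^2\le9T$ runs.

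Each vector $V_i$ is created at a stopping time. Given the past at that time, the later successors of $z$ are i.i.d.\ with law $p_z$; we extend them by fictitious samples if needed. A union bound over runs, indices, triples, sample sizes and the two functions gives
\[
\Pp(\mc E^c)\le9T\cdot2MHT\cdot M\cdot T\cdot2\cdot4e^{-\Lambda}\le1/(HT).
\]

On $\mc E$, induction along the chain in \eqref{eq:mu} gives $\mu_i(z)\ge p_zV_i$. Suppose $g\le g^\star$ and $V_j\ge h^\star$. Then \eqref{eq:opt} gives $\val Q(s,\cdot,\cdot)\ge h^\star(s)\ge0$. So the run does not abort, and a decrement preserves $V\ge h^\star$. Every aborted target therefore exceeds $g^\star$, and $\gamma_e\triangleq u_e-g^\star\ge0$.

Every target of epoch $e$ is at least $2u_{e+1}-u_e-1/T$, where $u_{e+1}$ has its final value. During that epoch,
\[
g^\star-g_t\le\gamma_e-2\gamma_{e+1}+1/T .
\]
Apart from the terms $1/T$, a complete epoch contributes at most $2^e\gamma_e-2^{e+1}\gamma_{e+1}$, and the last epoch at most $2^e\gamma_e$. The total is at most $\gamma_0+1\le2$.

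\section{Proof of Lemma \ref{lem:track}}\label{ap:track}
Let $\sigma_t$ be the smallest number of the form $2^i\sqrt H$, $i\ge0$, with $\sigma_t^2\ge\Var_{z_t}(V^t)$. Then $\sigma_t\le H$ and $\sum_t\sigma_t^2\le HT+4\mc V$. Put two times in the same \emph{group} if they share the run, the triple $z_t$, the number $\sigma_t$, and the integer $\lfloor p_{z_t}V^t/\sigma_t\rfloor$. For each $\sigma$ there are $O(\Lambda^2MH/\sigma)$ groups.

Fix a group with $n$ times, triple $z$ and parameter $\sigma$. Let $j_1\le j_2$ be the indices in force at its first and last times. Under $p_z$, the vectors $V_{j_1}$ and $V_{j_2}$ have standard deviations at most $\sigma$, and their means differ by at most $\sigma$. Hence $\|V_{j_1}-V_{j_2}\|_z\le3\sigma$. Since the vectors decrease,
\begin{equation}\label{eq:a}
\Var_z(V_i)\le16\sigma^2\qquad(j_1\le i\le j_2).
\end{equation}
For a fixed $w$, the intervals $(i^-,i]$ with $w(i)=w$ are disjoint. The vectors $U_i$ are nonnegative, so
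\begin{equation}\label{eq:b}
\sum_{\substack{i:\ w(i)=w\\ j_1\le i^-,\ i\le j_2}}\|U_i\|_z^2\le\|V_{j_1}-V_{j_2}\|_z^2\le9\sigma^2 .
\end{equation}

Consider a time $t$ of the group, with index $j$. Its \emph{base} $i_0$ is the smallest element of $\mc C(j)$ that is at least $j_1$. In \eqref{eq:mu}, use the first term at $i_0$ and the second term at the larger indices. On $\mc E$ this gives
\begin{equation}\label{eq:c}
e_t\le2\beta_z(V_{i_0})+2\sum_{i\in\mc C(j),\ i>i_0}\beta_z(U_i),
\end{equation}
where the first term is absent if $i_0=0$. A nonzero base satisfies $i_0^-<j_1\le i_0$. The group thus has at most one such base for each $w$, and at most $\Lambda$ in all. Every index in the sum in \eqref{eq:c} appears in \eqref{eq:b}.

At the $m$-th use of an index for the triple $z$, that index has at least $m-1$ samples from $z$. At that use, Lemma~\ref{lem:eb} and the convention for empty samples give
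\begin{equation}\label{eq:d}
\beta_z(f)\lesssim\sqrt{\Var_z(f)\Lambda/m}+\rho(f)\Lambda/m .
\end{equation}

We first sum the square-root terms. Suppose index $i$ is used $n_i$ times in the group. By \eqref{eq:a}, the bases contribute $O(\sigma\sum_i\sqrt{\Lambda n_i})=O(\Lambda\sigma\sqrt n)$. Each time uses at most one difference for each $w$. By \eqref{eq:b} and Cauchy--Schwarz, the differences with a given $w$ contribute
\[
O\Big(\sum_i\|U_i\|_z\sqrt{\Lambda n_i}\Big)=O(\sigma\sqrt{\Lambda n}).
\]
The group therefore contributes $O(\Lambda^{3/2}\sigma\sqrt n)$. There are $O(\Lambda)$ values of $\sigma$, so
\begin{align*}
\sum_{\text{groups}}\sigma\sqrt n&\le\Big(\sum_{\text{groups}}\sigma\Big)^{1/2}\Big(\sum_t\sigma_t\Big)^{1/2}\\
&\lesssim\sqrt{\Lambda^3MH}\,(HT^2+T\mc V)^{1/4}.
\end{align*}

We now sum the last terms of \eqref{eq:d}. The bases contribute $O(H\Lambda^3)$ per group, and there are $O(\Lambda^2M\sqrt H)$ groups. For the differences, fix a run and a triple and sum over all of their times. The result is $O(\Lambda^2\sum_i\eta w(i))$. Each value of $w$ contributes at most $SH$ to $\sum_i\eta w(i)$, so this is $O(\Lambda^3SH)$. There are $O(\Lambda^2M)$ choices of run and triple, which gives the lemma.

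\section{Proof of Lemma \ref{lem:var}}\label{ap:var}
Let $\E_t$ condition on the past and on $b_t$. When the learner acts, $\val Q^t(s_t,\cdot,\cdot)\ge V^t(s_t)-\eta$. Its max-min strategy therefore ensures
\begin{equation}\label{eq:step}
V^t(s_t)-\eta\le\E_t\big[r_t-g_t+e_t+V^t(s_{t+1})\big].
\end{equation}
Within a run, each coordinate of $V$ decreases and stays in $[0,H]$. Shifting the time index shows that, for $m=1,2$, the sum of $V^t(s_{t+1})^m-V^t(s_t)^m$ over a run is at most $(S+1)H^m$. Summing \eqref{eq:step} and using $m=1$ proves the first bound.

Since $r_t-g_t+\eta\le3$, inequality \eqref{eq:step} also gives $V^t(s_t)-\E_tV^t(s_{t+1})\le3+\E_te_t$. Consequently,
\begin{align*}
\E_t\Var_{z_t}(V^t)&\le\E_tV^t(s_{t+1})^2-\big(\E_tV^t(s_{t+1})\big)^2\\
&\le\E_tV^t(s_{t+1})^2-V^t(s_t)^2+2H(3+\E_te_t).
\end{align*}
Summing and using $m=2$ proves the second bound.

\section{Proof of Lemma \ref{lem:sets}}\label{ap:sets}
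For $w$ in layers $1,\dots,R$, put each cluster in $X(w)$ independently with probability $1/(16R)$. By Chernoff's bound, (G1) fails with probability at most $RNe^{-K/(48R)}$. A given collection of $32R$ sets misses each cluster with probability at most $e^{-2}$. By Hoeffding's inequality, (G2) fails with probability at most $(RN)^{32R}e^{-K/4}$.

Draw the offsets independently, with $\Pp(y\ge j)=0.995^j$ for integers $j\ge0$. Some offset exceeds $\Delta$ with probability at most $JK/M$. Fix the sets, a vector $\psi$ and a cluster. For all integers $j$,
\[
\Pp(y\ge j+7)\ge0.995^7\,\Pp(y\ge j).
\]
Condition on the offsets of the other options. The probability that $o$ leads by at least $7$ is then at least $0.995^7$ times the probability that $o$ has a maximal score. Summing over $o$, some option leads by at least $7$ with probability at least $0.965$. The clusters are independent, so (G3) fails with probability at most $(4k)^Je^{-K/100}$. All four failure probabilities tend to zero as $M$ grows.

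\section{Proof of Lemma \ref{lem:value}}\label{ap:value}
Let $r(c)$ be the least $r\ge1$ with $c\in X(\theta_r)$, and let $o(c)=(\theta_{r(c)-1},\theta_{r(c)})$. Put
\[
m^\star_c=-(\Delta+6)\,r(c)+y_{o(c),c}\in[-k,-1].
\]
After the choice $o(c)$, every jump or challenge to a cluster $c'$ satisfies
\begin{equation}\label{eq:cert}
d+m^\star_{c'}\ge m^\star_c+1 .
\end{equation}
This is clear for a challenge and for the price $k$. If $c'\in X(\theta_{r(c)})$, then $r(c')\le r(c)$. Hence $m^\star_{c'}\ge-(\Delta+6)r(c)+y_{o(c),c'}$, which covers the second price in \eqref{eq:price}. If $c'\in X(\theta_{r(c)-1})$, then $r(c')<r(c)$. Hence $m^\star_{c'}\ge m^\star_c+6$, which covers the third.

Define $\Psi_\theta(c,l)=k(l+m^\star_c)-\bar gl^2$, and let $\Psi_\theta=3k^2$ at the absorbing state. Write $\chi=\chi_o(u)$. After a stay, the duration of the round plus $(l'')^2-l^2$ equals $5+2l\chi$. After a jump or challenge it is larger by at most $4k^2$. In that case \eqref{eq:cert} supplies an extra $k\ge4k^2\bar g$. By \eqref{eq:round}, the quantity \eqref{eq:inc} is therefore at least
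\[
k\eps\one\{\text{dummy}\}+(k-2\bar gl)\chi-5\bar g .
\]
The same bound holds after a stop, since $\Psi_\theta\le k^2$ on cells. The claims about one round now follow from \eqref{eq:mean}, $|2\bar gl|\le k/10$ and $5\bar g=5k\eps/12$.

Let $\Phi$ be the operator on the right side of \eqref{eq:opt}, minus $\bar g$. Then $\Phi^j0$ is the value of the $j$-step game with rewards $r-\bar g$. By following $\theta$ with the correct actions, the learner guarantees at least $-22k^2$. Here $6k^2$ accounts for $\Psi_\theta$, and $16k^2$ for the two incomplete rounds. By stopping at its first opportunity, the opponent concedes at most $22k^2$. Thus $\|\Phi^j0\|_\infty\le22k^2$ for all $j$.

Let $v=\liminf_j\Phi^j0$. Monotonicity and continuity give $\Phi v\le v$, so the sequence $\Phi^jv$ decreases. It stays above $-44k^2$ because $\Phi$ is nonexpansive. Its limit is a fixed point of $\Phi$ with values in $[-44k^2,22k^2]$.

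\section{Proof of Lemma \ref{lem:pot}}\label{ap:pot}
All prices lie in $[-k,k]$, and a jump can reach every cell. Hence, for every $h$,
\begin{equation}\label{eq:qrange}
|q_{x,o}(u)-\min h|\le k+1 .
\end{equation}
The span of $\mc Bh$ is therefore at most $2k+3$. Brouwer's theorem, applied to $h\mapsto\mc Bh-\min\mc Bh$, gives a solution with $0\le h\le2k+3$. It remains to bound $\lambda$, and we may assume $\lambda>0$.

Call an available option $o$ \emph{viable} at $c$ if $f_{c,o}>m_c-5$. A viable option is alive. At a level attaining $m_c$, equation \eqref{eq:B} gives $m_c+\lambda\le\eps+1+\max_of_{c,o}$. Each cluster thus has a viable option $o_c$ with $f_{c,o_c}\ge m_c-2$.

\emph{Most clusters have only one viable option.} For $o=(v,w)$, let $\psi_o=\min_{c'\in X(w)}(m_{c'}-y_{o,c'})$, or $\psi_o=0$ if $X(w)$ is empty. Every option available at $c$ has $\psi_o+y_{o,c}\le m_c$. By the second price in \eqref{eq:price}, a viable one has $\psi_o+y_{o,c}>m_c-6$. Applying (G3) to $\lfloor\psi\rfloor$ shows that at most $K/8$ clusters have two viable options.

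\emph{The highest clusters use few tails.} Let $A$ consist of $K/2$ clusters with the largest values $m_c$. Suppose $c\in A$ and $o_c$ has tail $v$. By the third price, $m_{c'}>m_c$ for all $c'\in X(v)$, so $X(v)\subseteq A$. By (G2), the options $o_c$ with $c\in A$ have fewer than $32R$ distinct tails other than the root.

\emph{Some cluster is open at most levels.} Let $r$ be the current phase. Remove from $A$ the clusters with two viable options and those in $X(\theta_1)\cup\dots\cup X(\theta_r)$. By (G1), at least $K/4$ clusters remain. In each, $o_c$ is a frontier option or has an unbanned tail in a layer above $r$.

We count the cells $x$ of these clusters for which $(x,o_c)$ is not open. At most $2T_1/(nn_1)\le2\delta kK$ cells have $N(x)\ge nn_1/2$. An unbanned tail has been named fewer than $\Theta$ times. So at most $32R\cdot2\Theta/(nn_2)=2\delta kK$ further cells fail because of $N(x,o_c)$. Some remaining cluster $c$ therefore has at most $16\delta k$ levels that are not open.

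\emph{Averaging over this cluster.} Here $q_{x,o_c}\ge m_c-3$, while $q_{x,o}+1\le m_c-3$ for every other option. Thus \eqref{eq:B} gives, for $x=(c,l)$,
\begin{align*}
h(c,l)+\lambda\le{}&\eps\one\{(x,o_c)\text{ is not open}\}\\
&+\tfrac12h(c,\langle l+1\rangle)+\tfrac12h(c,\langle l-1\rangle).
\end{align*}
The walk $l\mapsto\langle l\pm1\rangle$ has stationary law $(k-|l|)/k^2\le1/k$. Averaging under this law cancels $h$ and leaves $\lambda\le16\delta\eps$.

\section{Proof of Lemma \ref{lem:drift}}\label{ap:drift}
If the learner chooses $o'$, the opponent's reply makes $\chi_{o'}(u)+d+h(x')=q_{x,o'}(u)$. This proves the claim for the dummy hub.

At hub $i$, put $\varphi=\max_{o'}q_{x,o'}-q_{x,o}$. By \eqref{eq:qrange}, $0\le\varphi\le2k+2$. Since $2\zeta(2k+2)\le1$, the bound \eqref{eq:Z} gives
\begin{align*}
p_{i,a}\varphi&\le\E_u\big[\varphi+\one\{\varphi>0\}\big]\\
&\le\E_u\max_{o'}\big[q_{x,o'}+\one\{o'\ne o\}\big]-\E_uq_{x,o}\\
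&=h(x)+\lambda-\E_uq_{x,o}.
\end{align*}
A jump within the cluster has price at most $1$, so $f_{c,o}\le m_c+1$. The numbers $\min\{h(c,\cdot),f_{c,o}\}$ therefore lie in an interval of length at most $1$. It follows that $q_{x,o}=\E_uq_{x,o}+\kappa\chi_o$ with $\kappa\in[\frac12,\frac32]$. By \eqref{eq:mean},
\[
p_{i,a}q_{x,o}\le\E_uq_{x,o}+\eps\kappa a\xi_{i,o}+\delta\eps .
\]
Adding the two bounds proves the claim.

\section{Proof of Lemma \ref{lem:info}}\label{ap:info}
Fix the phase $r$ of the ideal process. For each hub $i$ and action $a$, draw in advance $n_1$ independent samples from $p_{i,a}$. The phase reads its outcomes from these tables, which we denote by $Y$. Let $Y_{i,o}$ be the sum of $a\chi_o(u)$ over the $2n_1$ entries of hub $i$.

Let $D$ consist of the following data at the start of the phase: the learner's memory, the time (capped at $T+1$), the current cell, $\theta_1,\dots,\theta_{r-1}$, and the set of vertices banned in earlier phases. Since $T\le2^M$, its entropy is at most $M^{1.05}+2M$.

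Let $\omega$ consist of $\theta_r,\dots,\theta_R$ and a sequence of uniform outcomes for the dummy hubs in this phase. Then $\omega$ is independent of $(\xi,D,Y)$. Write $G_r=\sum_{i,o}\alpha_{i,o}\xi_{i,o}$, where $\alpha_{i,o}$ sums $\kappa a$ over the counted rounds with hub $i$ and name $o$. The array $\alpha$ is a function of $(D,Y,\omega)$. By the opponent's choice of hubs,
\begin{equation}\label{eq:alpha}
\sum_{i,o}|\alpha_{i,o}|\le\tfrac32T_1,\qquad
|\alpha_{i,o}|\le\begin{cases}\frac32n_1&o\text{ frontier},\\ \frac32n_2&\text{otherwise}.\end{cases}
\end{equation}

Let $\nu_Y(\xi)\propto\exp(\eps\sum_{i,o}\xi_{i,o}Y_{i,o})$. This is a product law with means $\tanh(\eps Y_{i,o})$. The posterior $\Pp(\xi\mid Y)$ differs from $\nu_Y$ only through the normalizers in \eqref{eq:kernel}. By \eqref{eq:Z}, each $\log Z_{i,a}$ varies with $\xi$ by at most $\zeta^3$. The tables have at most $Mn_1$ entries, and $n_1\zeta^3\le\eps J^3\le1$. Hence $\Pp(\xi\mid Y)\le e^M\nu_Y(\xi)$. With $I$ denoting mutual information,
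\[
\E\KL\big(\Pp(\xi\in\cdot\mid Y,D)\,\|\,\nu_Y\big)\le I(\xi;D\mid Y)+M\le2M^{1.05}.
\]
Put $\Xi_{i,o}=\E[\xi_{i,o}\mid Y,D]-\tanh(\eps Y_{i,o})$. Lemma~\ref{lem:pin} gives $\E\sum_{i,o}\Xi_{i,o}^2\le4M^{1.05}$. The vertex $\theta_r$ is uniform in its layer and independent of $\Xi$. So the part of this sum over frontier options has expectation at most $4M^{1.05}/N$.

Conditioning on $(D,Y,\omega)$, and using \eqref{eq:alpha} and Cauchy--Schwarz, we obtain
\begin{align*}
\E G_r={}&\E\sum_{i,o}\alpha_{i,o}\big(\tanh(\eps Y_{i,o})+\Xi_{i,o}\big)\\
\le{}&\tfrac32T_1\eps\,\E\max_{i,o}|Y_{i,o}|\\
&+3\sqrt{n_2T_1M^{1.05}}+3\sqrt{n_1T_1M^{1.05}/N}.
\end{align*}
Given $\xi$, each $Y_{i,o}$ is a sum of $2n_1$ independent signs whose means are at most $2\eps$ in absolute value. There are at most $M^2/2$ such sums. The sub-Gaussian maximal inequality gives
\[
\eps\,\E\max_{i,o}|Y_{i,o}|\le4n_1\eps^2+\eps\sqrt{8n_1\log M}\le4\delta .
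\]
Finally, $n_1\asymp T_1/M$, so the two square roots are $O(T_1M^{-0.005})$. For large $M$ their contribution is at most $\delta T_1$. Therefore $\E G_r\le7\delta T_1$.

\end{document}
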